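\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\cC}{{\cal C}}
\newcommand{\cI}{{\cal I}}
\newcommand{\MI}{\mathrm{MI}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\title{The largest deviance of a decomposable submodel for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much log likelihood per observation can be lost when a hierarchical model is replaced by a decomposable submodel. For the $J$-way cycle model with one edge deleted, we determine the order of the largest loss for every fixed number of levels. With two levels the loss is at most $1$, and this constant is best possible. With three or four levels the largest loss is of order $\log J$, and with five or more levels it is of order $\sqrt J$. We also prove a square-root upper bound for every decomposable submodel whose omitted generators involve a bounded number of variables. Without decomposability, omitting a single parameter can cause a loss which is linear in the number of variables.
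\end{abstract}

\noindent
{\it Keywords and phrases:} \
cycle model, decomposable model, iterative proportional scaling, Kullback-Leibler divergence, likelihood ratio statistic, maximum entropy.

\section{Introduction}
\label{sec:intro}

The largest possible divergence of a distribution from an exponential family was first studied by Ay \cite{ay}. Ay and Knauf \cite{ay-knauf} treated the independence model, Mat\'u\v{s} \cite{matus} obtained bounds for hierarchical models, and Alexandr and Ho\c{s}ten \cite{alexandr} gave an algorithm for toric models together with results on reducible models. In statistical terms, these works bound the deviance of a model against the saturated model. At the other extreme, if two decomposable models differ by one edge, then the divergence between their maximum likelihood estimates (MLEs) is a single conditional mutual information (\cite{lauritzen}, \cite{deshpande}). It is therefore at most $\log I$ for variables with $I$ levels. For Gaussian graphical models, Jog and Loh \cite{jog-loh} bounded the cost of a missing edge from below.

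A different comparison is suggested by Endo and Takemura \cite{endo-takemura}, who perform iterative proportional scaling (IPS) by cycling through decomposable submodels of a hierarchical model. Their main example is the $J$-way cycle model, whose submodels are the paths obtained by deleting one edge. The first step of their algorithm returns the MLE of a path, and all later steps serve to recover the likelihood carried by the one missing edge. How large can this be?

The deleted edge has only $(I-1)^2$ parameters, so one may expect a bound which is free of $J$. On the other hand, comparison with the saturated model gives only $(J-2)\log I$, and we are not aware of any earlier bound which is sublinear in $J$.

In this paper we show that the largest loss of log likelihood per observation tends to exactly $1$ for $I=2$, is of order $\log J$ for $I=3$ and $I=4$, and is of order $\sqrt J$ for every fixed $I\ge5$. In the last case we also find the dependence on $I$ up to a factor $\log I$. No assumption is made on the strength of the interactions or on the marginal frequencies. The square-root upper bound extends to arbitrary decomposable submodels, and it fails without decomposability.

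The square-root upper bound uses the exchange of disagreement clusters between two independent copies of a Markov field, a device of van den Berg \cite{vdberg}. The counting which follows it resembles the counting of branching events of shortest paths by Coppersmith and Elkin \cite{coppersmith}. For $I\le4$ we study a likelihood ratio martingale which takes at most $I$ values at each time. Martingales with boundedly many values are central to Sonin's work on nonhomogeneous Markov chains \cite{sonin}, but the entropy estimates needed here come from a separate argument with a potential function.

Section \ref{sec:preliminaries} fixes the notation and collects some inequalities for mutual information. Section \ref{sec:general} treats general decomposable submodels. Section \ref{sec:cycle} establishes the three rates for cycle models and gives a consequence for IPS. Remaining questions are listed in Section \ref{sec:discussions}.

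\section{Preliminaries}
\label{sec:preliminaries}

Standard facts on hierarchical and decomposable models used below can be found in Lauritzen \cite{lauritzen}. Logarithms are natural. We write $H$ for entropy, $\MI$ for (conditional) mutual information and $I(p:q)$ for Kullback-Leibler divergence.

Let $\Delta$ be the set of variables, $\cI$ the set of cells, and $\cI_a$ the set of marginal cells for $a\subset\Delta$. A table has sample size $n$ and relative frequencies $r$, with marginals $r[a]$. The hierarchical model $M(\cC)$ consists of the positive distributions of the form $\prod_{C\in\cC}\psi_C(i_C)$. The MLE $p_\cC$ lies in the closure of $M(\cC)$, and it maximizes the entropy among all $p$ with $p[C]=r[C]$ for $C\in\cC$.

The deviance of a submodel $M(\cC')$ against $M(\cC)$ is
\[
G^2=2n\,I(p_\cC:p_{\cC'})=2n\{H(p_{\cC'})-H(p_\cC)\}.
\]
Our object of study is
\[
D(\cC,\cC')=\sup I(p_\cC:p_{\cC'}),
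\]
where the supremum is over all tables of all sample sizes.

Suppose that $M(\cC')$ is decomposable and that its generators cover $\Delta$. Let $C_1,\dots,C_m$ be a perfect sequence of the generators. Thus each separator $S_k=C_k\cap(C_1\cup\dots\cup C_{k-1})$, $k\ge2$, is contained in an earlier generator, which is the parent of $C_k$ in a junction tree. Any generator can be taken as $C_1$, and the multiset of separators does not depend on the sequence. Put $R_k=C_k\setminus S_k$.

Let $X$ be a random cell with distribution $q$, and let $q_{\cC'}$ be the maximum-entropy extension of $\{q[C]:C\in\cC'\}$. The product formula for $q_{\cC'}$ and the chain rule give
\begin{equation}
\label{eq:gamma}
\gamma(q):=H(q_{\cC'})-H(q)=\sum_{k=2}^m \MI(X_{R_k};X_{C_1\cup\dots\cup C_{k-1}}\mid X_{S_k}).
\end{equation}
We have $I(p_\cC:p_{\cC'})=\gamma(p_\cC)$, and $\gamma$ is continuous. For an upper bound on $D(\cC,\cC')$ it therefore suffices to bound $\gamma$ on a dense subset of $M(\cC)$.

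For $a,b\ge0$ put
\[
h(a,b)=(a+b)\log(a+b)-a\log a-b\log b
=\inf_{0<\theta<1}\Big\{a\log\frac1\theta+b\log\frac1{1-\theta}\Big\}.
\]
This function is symmetric, concave, nondecreasing and homogeneous of degree one, and $\partial h/\partial a=\log(1+b/a)$. Concavity and the choice $\theta=1/(J+1)$ give, for $\ell\ge 0$ and any $J>0$,
\begin{equation}
\label{eq:h}
h(a+\ell,b)-h(a,b)\le h(\ell,b)\le \ell\log(J+1)+b/J.
\end{equation}

For a nonnegative vector $u$, write $|u|$ for the sum of its entries and $\bar u=u/|u|$. For nonnegative vectors on a common finite set define
\[
g(u_1,\dots,u_d)=\min_K\sum_{z=1}^d|u_z|\,I(\bar u_z:K),
\]
where $K$ ranges over probability vectors and zero vectors are ignored. The minimizer is proportional to $\sum_zu_z$. If $u_z(y)=\Pr(Z=z,W=x,Y=y)$, then $g$ is the contribution of $W=x$ to $\MI(Z;Y\mid W)$. In particular
\begin{equation}
\label{eq:g2}
g(u,u')=h(|u|,|u'|)-\sum_y h(u(y),u'(y)).
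\end{equation}
Finally put $B(u,u')=\sum_y\sqrt{\bar u(y)\bar u'(y)}\le1$, with $B=1$ if one of the vectors is zero.

Part (i) of the next lemma is a form of a known contraction bound for channels with binary input (see \cite{ordentlich}). We include its short proof.

\begin{lemma}
\label{lem:g}
The following inequalities hold.
\begin{itemize}
\item[\rm(i)] $g(u,u')\le\{1-B(u,u')^2\}\,h(|u|,|u'|)$.
\item[\rm(ii)] $g(u_1,\dots,u_d)\le\sum_{z<z'}g(u_z,u_{z'})$.
\item[\rm(iii)] $g(u_1,\dots,u_d)^2\le3\log^2(ed)\sum_{z,z'}|u_z||u_{z'}|\{1-B(u_z,u_{z'})^2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $d\ge2$ and that no vector is zero.

(i) Let $K=\bar u$, $K'=\bar u'$, $K_\theta=\theta K+(1-\theta)K'$ and
\[
f(\theta)=g(\theta K,(1-\theta)K')=H(K_\theta)-\theta H(K)-(1-\theta)H(K').
\]
Summing over the support of $K_\theta$ and using the Cauchy-Schwarz inequality,
\[
-\theta(1-\theta)f''(\theta)=\theta(1-\theta)\sum_y\frac{(K-K')^2}{K_\theta}
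=1-\sum_y\frac{KK'}{K_\theta}\le1-B^2.
\]
Hence $(1-B^2)h(\theta,1-\theta)-f(\theta)$ is concave. It vanishes at $0$ and $1$, so it is nonnegative. Now use homogeneity.

(ii) Let $K_1$ and $K_2$ be the minimizers for $g(u_1,v)$ and $g(u_2,v)$. Use the vector $K=(|u_1|K_1+|u_2|K_2)/(|u_1|+|u_2|)$ in the definition of $g(u_1+u_2,v)$. Joint convexity of the divergence gives
\[
g(u_1+u_2,v)\le g(u_1,v)+g(u_2,v).
\]
The assertion follows by induction from the chain rule
\[
g(u_1,\dots,u_d)=g(u_1,\dots,u_{d-1})+g(u_1+\dots+u_{d-1},u_d).
\]

(iii) By homogeneity assume that the numbers $w_z=|u_z|$ sum to one. Put $v_z=\sum_{z'\ne z}u_{z'}$ and $\varepsilon_z=\sum_{z'}w_{z'}\{1-B(u_z,u_{z'})^2\}$. Since $B(u_z,\cdot)^2$ is concave on probability vectors,
\[
1-B(u_z,v_z)^2\le\min\Big\{1,\frac{\varepsilon_z}{1-w_z}\Big\}\le\sqrt{\frac{\varepsilon_z}{1-w_z}}.
\]
The minimizers for $g(u_1,\dots,u_d)$ and $g(u_z,v_z)$ coincide, so the $z$-th term of the former is at most the latter. By (i) and the Cauchy-Schwarz inequality,
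\[
g(u_1,\dots,u_d)^2\le\Big(\sum_zw_z\varepsilon_z\Big)\sum_z\xi(w_z),
\qquad \xi(w)=\frac{h(w,1-w)^2}{w(1-w)}.
\]
The function $\chi(w)=w\log^2(e/w)$ is concave on $(0,1]$, has maximum $4/e$, and is at least $1$ on $[1/2,1]$. Since $h(w,1-w)\le w\log(e/w)$, we have $\xi(w)\le2\chi(w)$ for $w\le1/2$. For $w\ge1/2$ we have $\xi(w)=\xi(1-w)\le8/e\le3\chi(w)$. Therefore $\sum_z\xi(w_z)\le3d\chi(1/d)=3\log^2(ed)$.
\end{proof}

\section{Deviance of a decomposable submodel}
\label{sec:general}

Each of the $m-1$ terms in (\ref{eq:gamma}) can be of order one. In this section we show that they cannot all be large when the omitted generators involve few variables. Let $N=\sum_{k=2}^m|\cI_{S_k}|$ be the total number of marginal cells of the separators.

\begin{theorem}
\label{thm:general}
Let $M(\cC')$ be a decomposable submodel of $M(\cC)$ whose generators cover $\Delta$. Let $U\subset\Delta$ be a nonempty set containing every member of $\cC\setminus\cC'$. Then
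\[
D(\cC,\cC')\le\sqrt{3(|U|-1)N}\,\log(e|\cI_U|).
\]
\end{theorem}

\begin{proof}
Choose the perfect sequence so that $C_1$ contains a variable $\delta_0\in U$. Let $q\in M(\cC)$ and write $q(i)=\psi_0(i_U)\prod_{k=1}^m\psi_k(i_{C_k})$. Let $X$ have distribution $q$ and put $Z=X_U$.

Given $Z$, the distribution of $X$ factorizes over $\cC'$. Hence $X_{R_k}$ is conditionally independent of $X_{C_1\cup\dots\cup C_{k-1}}$ given $(X_{S_k},Z)$. By (\ref{eq:gamma}),
\begin{equation}
\label{eq:gamma-Z}
\gamma(q)\le\sum_{k=2}^m\MI(Z;X_{R_k}\mid X_{S_k})
=\sum_{k=2}^m\sum_{x\in\cI_{S_k}}g\big((u^{k,x}_z)_{z\in\cI_U}\big),
\end{equation}
where $u_z^{k,x}(y)=\Pr(Z=z,X_{S_k}=x,X_{R_k}=y)$.

Let $X'$ be an independent copy of $X$ and $Z'=X'_U$. Call two variables adjacent if they lie in a common generator of $\cC'$. By a {\em cluster} we mean a connected component of $\{\delta:X_\delta\ne X'_\delta\}$. Each $C_k$ meets at most one cluster. For $k\ge2$, let $E_k$ be the event that $X_{S_k}=X'_{S_k}$ and that $C_k$ meets a cluster which intersects $U$.

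In the junction tree, $S_k$ separates the variables of $C_k$ and its descendants from those of the other generators. So if a cluster meets $C_k$ and avoids $S_k$, then $C_k$ is the first generator which it meets. Distinct indices $k$ for which $E_k$ occurs therefore give distinct clusters. Each of these contains a point of $U$, and none contains $\delta_0$. Thus
\begin{equation}
\label{eq:count}
\sum_{k=2}^m\Pr(E_k)\le|U|-1.
\end{equation}

Fix $k$. On the event $\{X_{S_k}=X'_{S_k}\}\setminus E_k$, exchange the values of $X$ and $X'$ on the cluster meeting $C_k$, if there is one. This does not change the clusters, so it is an involution of this event. It fixes $Z$, $Z'$ and $X_{S_k}$. For every $l$ it either fixes or interchanges $X_{C_l}$ and $X'_{C_l}$, so it preserves $q(X)q(X')$. Moreover it interchanges $X_{R_k}$ and $X'_{R_k}$.

Now fix also $x,z,z'$ and drop the superscripts. By the preceding paragraph, the matrix $\mu(y,y')=u_z(y)u_{z'}(y')$ is the sum of a symmetric nonnegative matrix and a nonnegative matrix of total mass $\Pr(E_k,X_{S_k}=x,Z=z,Z'=z')$. The entries of the symmetric matrix are at most $\sqrt{\mu(y,y')\mu(y',y)}$, and these numbers sum to $|u_z||u_{z'}|B(u_z,u_{z'})^2$. Hence
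\[
|u_z||u_{z'}|\{1-B(u_z,u_{z'})^2\}\le\Pr(E_k,X_{S_k}=x,Z=z,Z'=z').
\]
From (\ref{eq:gamma-Z}) and Lemma \ref{lem:g}(iii) we obtain
\[
\gamma(q)\le\sqrt3\,\log(e|\cI_U|)\sum_{k=2}^m\sum_{x\in\cI_{S_k}}\sqrt{\Pr(E_k,X_{S_k}=x)}.
\]
The double sum has $N$ terms. The Cauchy-Schwarz inequality and (\ref{eq:count}) finish the proof.
\end{proof}

Thus, for generators of bounded size and bounded numbers of levels, one omitted generator costs $O(\sqrt{|\Delta|})$ per observation. This is false for submodels which are not decomposable.

\begin{ex}
Take variables $V,W,Y_1,\dots,Y_m$ with levels $0$ and $1$. Let $\cC'$ consist of all pairs $\{V,Y_j\}$ and $\{W,Y_j\}$, and let $\cC=\cC'\cup\{\{V,W\}\}$. The two models differ by one parameter. Consider the table with one observation for each of the four values of $(V,W)$, and with $Y_j=VW$ for all $j$.

The $\cC$-marginals force $Y_j\le VW$ and $\Pr(Y_j=1)=\Pr(VW=1)$. Hence $p_\cC=r$ and $H(p_\cC)=2\log2$. The $\cC'$-marginals are also matched by taking $V=W$ to be a fair bit and $Y_j=V\zeta_j$ with independent fair bits $\zeta_j$. This distribution has entropy $(1+m/2)\log2$. Therefore $D(\cC,\cC')\ge(m/2-1)\log2$.
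\end{ex}

\section{Growth of the deviance for cycle models}
\label{sec:cycle}

In this section there are $J\ge3$ variables with $I$ levels each, and
\[
\cC'=\{\{1,2\},\dots,\{J-1,J\}\},\qquad \cC=\cC'\cup\{\{1,J\}\}.
\]
Write $D(J,I)=D(\cC,\cC')$. This is nondecreasing in $I$, because a table need not use all levels. Formula (\ref{eq:gamma}) becomes
\begin{equation}
\label{eq:gamma-cycle}
\gamma(q)=\sum_{k=2}^{J-1}\MI(X_{k+1};X_1,\dots,X_{k-1}\mid X_k).
\end{equation}

\begin{theorem}
\label{thm:cycle}
The largest loss from deleting one edge of the cycle satisfies the following bounds.
\begin{itemize}
\item[\rm(i)] For two levels,
\[
(J-2)\log\frac{J-1}{J-2}\le D(J,2)\le1.
\]
In particular $D(J,2)\to1$ as $J\to\infty$.
\item[\rm(ii)] For three and four levels,
\[
\tfrac12\log(J-1)\le D(J,3)\le D(J,4)\le120\log(J+1)+192.
\]
\item[\rm(iii)] For $5\le I\le J$,
\[
\tfrac18\sqrt{IJ}\le D(J,I)\le\sqrt{3IJ}\,\log(eI^2).
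\]
\end{itemize}
\end{theorem}

The upper bound in (iii) is Theorem \ref{thm:general} with $U=\{1,J\}$ and $N=(J-2)I$. We prove the three lower bounds in Section \ref{subsec:lower}, the upper bound in (i) in Section \ref{subsec:two}, and the upper bound in (ii) in Section \ref{subsec:four}.

\subsection{Tables with large deviance}
\label{subsec:lower}

We regard $k$ as time, and a cell $i$ as a path through the {\em nodes} $(k,i_k)$ along the {\em arcs} $(k,i_k,i_{k+1})$, $1\le k<J$. The next lemma bounds the deviance from below without computing the MLE.

\begin{lemma}
\label{lem:colour}
Suppose that each observation of a table is coloured red or blue, that the colour is determined by $i_1$, and that no arc is used by both colours. Suppose also that there is a function $\varphi$ on the visited nodes which is nonincreasing along red arcs, nondecreasing along blue arcs, and strictly increasing along those blue arcs which leave a node visited by a red observation. Then
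\[
I(p_\cC:p_{\cC'})\ge\sum_{k=2}^{J-1}\sum_xh\big(r_k^{\rm red}(x),r_k^{\rm blue}(x)\big),
\]
where $nr_k^{\rm red}(x)$ and $nr_k^{\rm blue}(x)$ are the numbers of red and blue observations through $(k,x)$.
\end{lemma}

\begin{proof}
Let $X$ have distribution $p_\cC$. Almost surely it uses only arcs which occur in the table. For such paths put
\[
c(i)=\sum_{k=1}^{J-1}|\varphi(k+1,i_{k+1})-\varphi(k,i_k)|
-\epsilon(i_1)\{\varphi(J,i_J)-\varphi(1,i_1)\},
\]
where $\epsilon=1$ for a blue start and $\epsilon=-1$ for a red start. Then $c\ge0$, and $c=0$ for every observation. Since $c$ is a sum of functions of the generators of $\cC$, it has the same mean under $p_\cC$ and $r$. Hence $c(X)=0$ almost surely.

If $X_1$ is red, then $\varphi$ is nonincreasing along $X$, and by induction on $k$ the path $X$ uses only red arcs. At each time the total probability of the red arcs equals the probability that $X_1$ is red. So if $X_1$ is blue, then $X$ uses only blue arcs.

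The colour $Z$ of $X_1$ is thus also a function of $(X_k,X_{k+1})$, and $(Z,X_k)$ has the same distribution as in the table. The $k$-th term of (\ref{eq:gamma-cycle}) is at least $\MI(X_{k+1};Z\mid X_k)=H(Z\mid X_k)$, which is the $k$-th term in the assertion.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:cycle}]
(i) Take one observation in each of the $2(J-1)$ binary cells which change level exactly once. Under any distribution with the same $\cC$-marginals, $X_1\ne X_J$ almost surely and the expected number of changes is one. So there is exactly one change, and the marginals determine the probability of each such cell. Hence $p_\cC=r$ and
\[
\gamma(p_\cC)=\log2+(J-1)\,h\Big(\frac1{J-1},\frac{J-2}{J-1}\Big)-\log\{2(J-1)\}
=(J-2)\log\frac{J-1}{J-2}.
\]

(ii) Take $J-2$ red observations which stay at level $2$. For each $v=2,\dots,J-1$ take one blue observation which is at level $1$ before time $v$, at level $2$ at time $v$, and at level $3$ afterwards. Lemma \ref{lem:colour} applies with $\varphi(k,x)=x$ and gives
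\[
D(J,3)\ge(J-2)\,h\Big(\frac12,\frac1{2(J-2)}\Big)\ge\frac12\log(J-1).
\]

(iii) We let every red observation meet every blue one. Let $m\le I-4$ and $s$ be positive integers with $ms(s+1)\le J-1$. Put $\nu=ms$ and $T_u=1+u(\nu+m)$ for $0\le u\le s$, so that $T_s\le J$. The times from $T_{u-1}$ to $T_u$ form round $u$. We use the levels $1,\dots,m$ and four more levels, named $\mathsf a,\mathsf e,\mathsf b_0,\mathsf b_1$. Subscripts of $\mathsf b$ are read modulo $2$.

For each $(u,j)$ with $1\le u\le s$ and $1\le j\le m$ there is one red observation,
\[
i_k=\begin{cases}
\mathsf a,& k\le T_{u-1},\\
j,& T_{u-1}<k<T_u,\\
\mathsf e,& k\ge T_u.
\end{cases}
\]
For each $v=1,\dots,\nu$ there is one blue observation. In every round $u$ it is given by
\[
i_{T_{u-1}+\tau}=\begin{cases}
\mathsf b_{u-1},&0\le\tau<v,\\
\tau-v+1,&v\le\tau<v+m,\\
\mathsf b_u,&v+m\le\tau\le\nu+m,
\end{cases}
\]
and it stays at $\mathsf b_s$ after time $T_s$. Every red arc involves $\mathsf a$ or $\mathsf e$, or stays at one of the levels $1,\dots,m$. No blue arc does so.

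Let $\varphi=s(m+1)$ at level $\mathsf a$ and $\varphi=0$ at level $\mathsf e$. In round $u$, give the visited nodes at levels $\mathsf b_{u-1},1,\dots,m,\mathsf b_u$ the consecutive values $(u-1)(m+1),\dots,u(m+1)$. This is consistent at time $T_u$, when only $\mathsf a$, $\mathsf e$ and $\mathsf b_u$ can be visited. After $T_s$ keep the values unchanged. The hypotheses of Lemma \ref{lem:colour} hold.

Each red observation meets each blue one exactly once, at a time between $2$ and $J-1$, in a node visited by no other observation. Hence
\[
D(J,I)\ge\nu^2\,h\Big(\frac1{2\nu},\frac1{2\nu}\Big)=\nu\log2.
\]
Take $m=\min\{I-4,\lfloor(J-1)/2\rfloor\}\ge I/5$, and take $s\ge1$ as large as possible. Then $J\le m(s+1)(s+2)\le6ms^2$, so $\nu\ge\sqrt{IJ/30}$. Finally $(\log2)/\sqrt{30}>1/8$.
\end{proof}

\subsection{The upper bound for two levels}
\label{subsec:two}

We begin with a reduction which is valid for every $I$. Write $q\in M(\cC)$ as
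\[
q(i)=\psi_1(i_1,i_2)\cdots\psi_{J-1}(i_{J-1},i_J)\,\psi_J(i_J,i_1)
\]
with positive matrices $\psi_k$. By density we may assume that all their $2\times2$ submatrices are invertible. For levels $z\ne z'$ and $2\le k\le J$, define by matrix products
\[
a_k(x)=(\psi_1\cdots\psi_{k-1})(z,x),\qquad b_k(x)=(\psi_k\cdots\psi_J)(x,z),
\]
and define $a'_k,b'_k$ in the same way from $z'$. Then
\[
\Pr(X_1=z,X_k=x,X_{k+1}=y)=a_k(x)\psi_k(x,y)b_{k+1}(y).
\]
Let $g_k(x)$ be the value of $g$ at this vector, indexed by $y$, and its counterpart for $z'$. Given $X_1$, the sequence $X_2,\dots,X_J$ is a Markov chain. So (\ref{eq:gamma-cycle}) and Lemma \ref{lem:g}(ii) give
\begin{equation}
\label{eq:pairs}
\gamma(q)=\sum_{k=2}^{J-1}\MI(X_1;X_{k+1}\mid X_k)\le\sum_{z<z'}\gamma_{zz'},
\qquad \gamma_{zz'}=\sum_{k=2}^{J-1}\sum_xg_k(x).
\end{equation}

We next study a single transition between two states. A {\em configuration} is a quadruple $(a,a',b,b')$ of vectors on a two-point set, with $a,a'$ nonnegative and $b,b'$ positive. We always label the points so that
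\[
\eta:=\frac{b(1)/b'(1)}{b(2)/b'(2)}\le1.
\]
Put $P_x=a(x)b(x)$, $P'_x=a'(x)b'(x)$, $P=P_1+P_2$ and $P'=P'_1+P'_2$. We call $P+P'$ the {\em mass} of the configuration. Define
\begin{align*}
A&=P_1+\eta P_2, & V&=P-A=(1-\eta)P_2,\\
A'&=P'_2+\eta P'_1, & V'&=P'-A'=(1-\eta)P'_1.
\end{align*}
When $\eta=1$ these four numbers do not depend on the labelling.

Let $\psi$ be a nonnegative invertible $2\times2$ matrix. The passage from $(a,a',\psi b,\psi b')$ to $(a\psi,a'\psi,b,b')$ is called a {\em step}. It preserves $P$ and $P'$. Its {\em gain} is
\[
\sum_{x=1}^2g\big(a(x)\psi(x,\cdot)b(\cdot),\ a'(x)\psi(x,\cdot)b'(\cdot)\big).
\]

\begin{lemma}
\label{lem:step}
Consider a step with $P,P'>0$. There is a piecewise smooth curve in $(0,P]\times(0,P']$ from the old value of $(A,A')$ to the new one, along which both coordinates are nonincreasing, such that the gain is at most the integral of
\[
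\omega=\log\Big(1+\frac{P'-A'}{A}\Big)(-dA)+\log\Big(1+\frac{P-A}{A'}\Big)(-dA').
\]
\end{lemma}

\begin{proof}
If $b$ and $b'$ are proportional, then $\eta=1$ before and after the step, the gain is zero, and we take a constant curve. Otherwise $\eta<1$ at both ends, and our labelling implies $\det\psi>0$. Then $\psi$ is the product of a lower and an upper triangular matrix, both nonnegative with positive diagonal. This splits the step into two steps.

The original gain is at most the sum of the two gains. Indeed, normalize the mass to one, let $Z$ indicate the unprimed or primed family, and let $X,W,Y$ be the three successive states. They form a Markov chain given $Z$, so
\[
\MI(Z;Y\mid X)\le\MI(Z;W\mid X)+\MI(Z,X;Y\mid W)=\MI(Z;W\mid X)+\MI(Z;Y\mid W).
\]
Interchanging the two states together with the two families interchanges $A$ with $A'$, and lower with upper triangular matrices. It therefore suffices to treat an upper triangular $\psi$.

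In this case state $2$ goes to state $2$ and contributes no gain. Mark the old values by a superscript $0$. A fraction $\sigma=\psi(1,2)b(2)/(\psi b)(1)<1$ of $P_1^0$ moves to state $2$, and the corresponding fraction of $P_1'^0$ is $\eta^0\sigma$. The new values are
\[
P_1=(1-\sigma)P_1^0,\qquad P'_1=(1-\eta^0\sigma)P_1'^0,\qquad
\eta=\eta^0\frac{1-\sigma}{1-\eta^0\sigma}.
\]
By (\ref{eq:g2}), the gain is
\[
G=h(P_1^0,P_1'^0)-\sigma h(P_1^0,\eta^0P_1'^0)-h(P_1,P'_1).
\]
In these formulas let $\sigma$ increase from $0$ to its actual value, with $P$ and $P'$ fixed. Denote differentiation with respect to $-\log(1-\sigma)$ by a dot. Then
\[
\dot P_1=-P_1,\qquad \dot P'_1=-\eta P'_1,\qquad \dot\eta=-\eta(1-\eta),
\]
and consequently $\dot A=-(1-\eta)A$ and $\dot A'=0$. This defines the curve.

If $P_1^0=0$ or $P_1'^0=0$, then $G=0$. Otherwise $\dot G=P_1f(P'_1/P_1)$, where
\[
f(y)=(1+\eta y)\log\frac{1+y}{1+\eta y}+\eta y\log\eta .
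\]
Put $\rho=(1+\eta y)/(1+y)$. From $\log x\le x-1$ we get
\[
f'(y)=\eta\log\frac\eta\rho+\rho-\eta\le\frac{(\rho-\eta)^2}{\rho}
=\frac{(1-\eta)^2}{(1+y)(1+\eta y)}\le\frac{(1-\eta)^2}{1+(1-\eta)y}.
\]
Since $f(0)=0$, it follows that $f(y)\le(1-\eta)\log\{1+(1-\eta)y\}$. As $P_1\le A$ and $x\log(1+V'/x)$ is increasing in $x$,
\[
\dot G\le(1-\eta)P_1\log\Big(1+\frac{V'}{P_1}\Big)
\le(1-\eta)A\log\Big(1+\frac{V'}{A}\Big)
=-\dot A\log\Big(1+\frac{P'-A'}{A}\Big).
\]
Integration proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cycle}(i)]
For $I=2$ there is one pair in (\ref{eq:pairs}). The configurations $(a_k,a'_k,b_k,b'_k)$, $2\le k\le J$, are linked by steps with $P,P'>0$ and $P+P'=1$, and the gains add up to $\gamma(q)$. Concatenate the curves of Lemma \ref{lem:step}, and add line segments at both ends to obtain a monotone curve from $(P,P')$ to $(0,0)$. Since $\omega$ is nonnegative on monotone curves, $\gamma(q)\le\int\omega$.

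Put $\mu=A+P'-A'$ and $\lambda=1-A-A'$. Then $1-\mu=A'+P-A$. Along the curve, $\lambda$ increases from $0$ to $1$, while $\mu$ stays in $(0,1)$ and moves from $P$ to $P'$. We have
\[
\omega=\log A\,dA+\log A'\,dA'+\frac12\log\{\mu(1-\mu)\}\,d\lambda+\frac12\log\frac{1-\mu}{\mu}\,d\mu .
\]
The first two terms integrate to $1+h(P,P')$. The integral of the third is at most $-\log2$. The last integrates to $\{h(P',P)-h(P,P')\}/2=0$. Therefore
\[
\gamma(q)\le1+h(P,P')-\log2\le1. \qedhere
\]
\end{proof}

\subsection{The upper bound for four levels}
\label{subsec:four}

Put $L=\log(J+1)$. We shall order the four levels at time $k$ by the ratio $b_k/b'_k$ and show that the two extreme levels contribute only $O(L)$. The two middle levels form a two-state system which gains and loses a bounded total amount of mass. So we need a version of Lemma \ref{lem:step} which tolerates changes of mass.

Define
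\[
F(A,V,V')=\int_0^V\!\!\int_0^{V'}\frac{dv'\,dv}{A+v+v'}=h(A+V,V')-h(A,V').
\]
This function is nonincreasing in $A$, and it is symmetric and nondecreasing in $V,V'$. A change of variables gives
\begin{equation}
\label{eq:scaling}
F(A/\lambda,\lambda V,\lambda V')\ge\lambda^3F(A,V,V'),\qquad0<\lambda\le1.
\end{equation}
The {\em potential} of a configuration is
\[
\Phi=F(A,V,V')+F(A',V,V').
\]
It satisfies $0\le\Phi\le2h(V,V')$.

\begin{lemma}
\label{lem:potential}
For configurations of mass at most one, the following hold.
\begin{itemize}
\item[\rm(i)] The gain of a step is at most the increase of $\Phi$.
\item[\rm(ii)] If entries of $a,a'$ are increased and the mass grows by $\ell$, then $\Phi$ decreases by at most $L\ell+1/J$.
\item[\rm(iii)] If entries of $b,b'$ are decreased, remaining positive, and the mass falls by $\ell$, then $\Phi$ decreases by at most $6L\ell+24/J$.
\end{itemize}
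\end{lemma}

\begin{proof}
(i) If $P=0$ or $P'=0$, then the gain and the potential vanish. Otherwise write
\[
\Phi=\{h(P,V')-h(A,V')\}+\{h(P',V)-h(A',V)\}.
\]
The two expressions in braces are nondecreasing in $V'$ and $V$, respectively. Along the curve of Lemma \ref{lem:step}, $V$ and $V'$ are nondecreasing. The derivatives of the braces in $A$ and $A'$ give exactly $\omega$. Hence $d\Phi\ge\omega$.

(ii) Let $P$ and $P'$ grow by $\ell_1$ and $\ell_2$. Since $\eta$ is unchanged, $V$ and $V'$ do not decrease, while $A$ and $A'$ grow by at most $\ell_1$ and $\ell_2$. By (\ref{eq:h}), the decrease of $\Phi$ is at most $h(\ell_1,V')+h(\ell_2,V)\le L\ell+1/J$.

(iii) Change the four entries one at a time, relabelling the points after each change if necessary. It suffices to show the following: if one entry is multiplied by $\kappa\in(0,1)$ and the mass falls by $\ell$, then $\Phi$ decreases by at most $6(L\ell+1/J)$. We may assume that $\Phi>0$, so that $\eta<1$ and $V,V'>0$.

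If the entry is $b(1)$ or $b'(2)$, then $\eta$ becomes $\kappa\eta$. So $A,A'$ do not increase, $V,V'$ do not decrease, and $\Phi$ does not decrease.

The two remaining entries are symmetric, and we treat $b'(1)$. Here $\ell=(1-\kappa)P'_1$. If $\ell\ge V'$, then the decrease is at most $\Phi\le2h(\ell,V)$. Otherwise put
\[
\lambda=1-\frac{\ell}{V'}=\frac{\kappa-\eta}{1-\eta}\in(0,\kappa].
\]
Then $\eta$ becomes $\eta/\kappa<1$, and the new values of $V',V,A,A'$ are, in this order,
\[
\lambda V',\qquad \lambda V/\kappa\ge\lambda V,\qquad P_1+\eta P_2/\kappa\le A/\lambda,\qquad A'.
\]
By (\ref{eq:scaling}) the new potential is at least $\lambda^3\Phi$. So the decrease is at most
\[
3(1-\lambda)\Phi\le6\frac{\ell}{V'}\,h(V',V)=6h(\ell,\ell V/V')\le6h(\ell,V).
\]
In both cases (\ref{eq:h}) gives the required bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cycle}(ii)]
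Let $I=4$. There are six pairs in (\ref{eq:pairs}), so it suffices to show that $\gamma_{zz'}\le20L+32$ for fixed $z\ne z'$. Put
\[
P_k(x)=a_k(x)b_k(x),\qquad P'_k(x)=a'_k(x)b'_k(x),\qquad t_k(x)=b_k(x)/b'_k(x),
\]
and let $\pi=\Pr(X_1=z)$ and $\pi'=\Pr(X_1=z')$.

Let $K$ and $K'$ be the distributions of $X_{k+1}$ given $X_k=x$ and given $X_1=z$ or $X_1=z'$, respectively. Then
\begin{equation}
\label{eq:ratio}
K(y)/K'(y)=t_{k+1}(y)/t_k(x).
\end{equation}
Hence $t_k(X_k)$, $k\ge2$, is a martingale given $X_1=z'$, and its reciprocal is a martingale given $X_1=z$. In particular each $t_k(x)$ is a weighted mean of the values of $t_{k+1}$. With $t_-=\min_xt_2(x)$ and $t_+=\max_xt_2(x)$, it follows that $\min_xt_k(x)\le t_-$ and $\max_xt_k(x)\ge t_+$ for all $k\ge2$.

Sort the four levels by $t_k$, breaking ties arbitrarily, and let $W_k$ consist of the middle two. A level outside $W_k$ has $t_k(x)\le t_-$ or $t_k(x)\ge t_+$. Call a node $(k,x)$ with $k\ge2$ {\em inner} if $4t_-<t_k(x)<t_+/4$. Every inner node has $x\in W_k$.

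\medskip
{\em Nodes which are not inner.}
Write $B_k(x)=B(K,K')$. By (\ref{eq:ratio}),
\[
\sum_yK'(y)\sqrt{t_{k+1}(y)}=B_k(x)\sqrt{t_k(x)}.
\]
Multiplying by $P'_k(x)$ and telescoping, we get
\[
\sum_{k=2}^{J-1}\sum_xP'_k(x)\sqrt{t_k(x)}\,\{1-B_k(x)\}
\le\sum_xP'_2(x)\sqrt{t_2(x)}\le\pi'\sqrt{t_+}.
\]
So the sum of $P'_k(x)\{1-B_k(x)^2\}$ over the nodes with $t_k(x)\ge t_+/4$ is at most $4\pi'$. Lemma \ref{lem:g}(i) and (\ref{eq:h}) give
\[
g_k(x)\le LP'_k(x)\{1-B_k(x)^2\}+P_k(x)/J.
\]
These nodes therefore contribute at most $4L\pi'+\pi$ to $\gamma_{zz'}$. By symmetry, the nodes with $t_k(x)\le4t_-$ contribute at most $4L\pi+\pi'$. The total contribution of the nodes which are not inner is at most $4L+1$.

\medskip
{\em Entries into the middle levels.}
Call a path {\em active} at time $k$ if it visits an inner node at some time $j\le k$ and satisfies $X_l\in W_l$ for $j\le l\le k$. An {\em activation} occurs at time $k$ if the path is active at time $k$ but not at time $k-1$. The path is then at an inner node.

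Between two successive activations the path visits a level outside $W_l$ at some time $l$. So in this period $t_k(X_k)$ crosses one of the intervals $[t_-,4t_-]$ and $[t_+/4,t_+]$ in both directions. By Doob's upcrossing inequality, a nonnegative martingale makes at most $1/3$ upcrossings of an interval $[c,4c]$ in expectation. Apply this to $t_k(X_k)$ given $X_1=z'$, and to its reciprocal given $X_1=z$. In either case the expected number of activations is at most $1+2/3<2$.

Let $\ell_k^+$ be the probability that $X_1\in\{z,z'\}$ and an activation occurs at time $k+1$. Let $\ell_k^-$ be the probability that $X_1\in\{z,z'\}$ and the path is active at time $k$ but not at time $k+1$. Every period of activity begins with an activation, so
\begin{equation}
\label{eq:flow}
\sum_k\ell_k^+\le2,\qquad\sum_k\ell_k^-\le2.
\end{equation}

\medskip
{\em Inner nodes.}
The number $a_k(x)$ is a sum over initial segments of paths from $z$ to $(k,x)$. Let $\tilde a_k(x)$ be the sum over those segments which are active at time $k$, and define $\tilde a'_k(x)$ likewise. Then
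\[
\tilde a_k(x)b_k(x)=\Pr(X_1=z,\ X_k=x,\ \text{active at time }k).
\]
At inner nodes $\tilde a_k=a_k$ and $\tilde a'_k=a'_k$. The restriction of $(\tilde a_k,\tilde a'_k,b_k,b'_k)$ to $W_k$ is a configuration of mass at most one. Denote its potential by $\Phi_k$.

Let $\psi$ be the $W_k\times W_{k+1}$ submatrix of $\psi_k$, and restrict all vectors to $W_k$ or $W_{k+1}$. We pass from time $k$ to time $k+1$ in three moves.
\begin{enumerate}
\item Decrease $b_k,b'_k$ to $\psi b_{k+1},\psi b'_{k+1}$. The mass falls by $\ell_k^-$.
\item Perform the step with matrix $\psi$. Call its gain $G_k$.
\item Increase $\tilde a_k\psi,\tilde a'_k\psi$ to $\tilde a_{k+1},\tilde a'_{k+1}$. The mass grows by $\ell_k^+$.
\end{enumerate}
By Lemma \ref{lem:potential},
\[
G_k\le\Phi_{k+1}-\Phi_k+6L\ell_k^-+L\ell_k^++25/J.
\]

Let $(k,x)$ be inner, and let $Q(x),Q'(x)$ be the two masses at $x$ after the first move. In the expression (\ref{eq:g2}) for $g_k(x)$, omit the subtracted terms with $y\notin W_{k+1}$. This shows that $g_k(x)$ is at most the contribution of $x$ to $G_k$ plus
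\[
h(P_k(x),P'_k(x))-h(Q(x),Q'(x))\le L\{P_k(x)-Q(x)+P'_k(x)-Q'(x)\}+2/J,
\]
where we used (\ref{eq:h}) twice. Both contributions to $G_k$ are nonnegative. Hence
\[
\sum_{x:\,(k,x)\text{ inner}}g_k(x)\le G_k+L\ell_k^-+4/J
\le\Phi_{k+1}-\Phi_k+7L\ell_k^-+L\ell_k^++29/J.
\]
Sum over $k$, and use (\ref{eq:flow}) and $0\le\Phi_k\le2\log2$. The inner nodes contribute at most $16L+31$. Altogether $\gamma_{zz'}\le20L+32$.
\end{proof}

\subsection{A consequence for iterative proportional scaling}

Algorithm 1 of \cite{endo-takemura} starts from the uniform distribution, and its first step via the path $\cC'$ produces $p^{(1)}=p_{\cC'}$. Thus $D(J,I)$ is exactly the worst-case error $I(p_\cC:p^{(1)})$ after one step. Suppose that we continue with conventional updates
\[
p^{(t+1)}=p^{(t)}\,r[C]/p^{(t)}[C],\qquad C\in\cC,
\]
in any order. Call an update {\em $\varepsilon$-large} if $\|r[C]-p^{(t)}[C]\|_1\ge\varepsilon$.

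\begin{corollary}
\label{cor:ips}
After the first step there are at most $2D(J,I)/\varepsilon^2$ updates which are $\varepsilon$-large. This number is at most $2/\varepsilon^2$ for $I=2$, is $O(\varepsilon^{-2}\log J)$ for $I=3,4$, and is $O(\varepsilon^{-2}\sqrt J)$ for fixed $I\ge5$.
\end{corollary}

\begin{proof}
We use the standard argument based on the Pythagorean identity (Csisz\'ar \cite{csiszar}). Since $p_\cC[C]=r[C]$, an update lowers $I(p_\cC:p^{(t)})$ by $I(r[C]:p^{(t)}[C])\ge0$. By Pinsker's inequality this is at least $\varepsilon^2/2$ for an $\varepsilon$-large update. The total decrease is at most $I(p_\cC:p^{(1)})\le D(J,I)$.
\end{proof}

In particular, if the worst fitting marginal is always chosen, then all marginals are fitted within $\varepsilon$ after at most this number of updates. The same argument applied from the uniform distribution gives only $2J\log I/\varepsilon^2$.

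\section{Some discussions}
\label{sec:discussions}

Theorem \ref{thm:cycle}(i) says that the likelihood ratio statistic for one edge of a binary cycle satisfies $G^2\le2n$, whatever the length of the cycle. The numerical experiments of \cite{endo-takemura} use two, three and four levels. These happen to be exactly the cases in which the error after the first step is at most logarithmic in $J$ for every table. Our results concern the quality of the decomposable fit, and they do not address convergence of the later steps of that algorithm.

The tables of Section \ref{subsec:lower} have many empty cells, but this is not essential. As functions of $r$, $H(p_{\cC'})$ is continuous, and $H(p_\cC)$ is upper semicontinuous by compactness. Multiplying the counts by a large integer and adding one to every cell therefore gives positive tables which satisfy the same lower bounds up to an arbitrarily small error.

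We have determined the order in $J$ for every fixed $I$, but a factor $\log I$ remains in Theorem \ref{thm:cycle}(iii). The same factor remains for $I\ge J\ge5$, where monotonicity in $I$ and (\ref{eq:gamma-cycle}) give $J/8\le D(J,I)\le(J-2)\log I$. The constants in (ii) have not been optimized. We also do not know whether the lower bound in (i), which equals the trivial upper bound $\log2$ for $J=3$, is the exact value of $D(J,2)$ for every $J$.

\end{document}
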